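\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{cpf}
{\begin{trivlist}\item[]{\em Proof of claim. }}
{\hfill$\diamond$\end{trivlist}}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathcal B}
\renewcommand{\P}{\mathcal P}
\newcommand{\ray}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\z}{\mathbf 0}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\DeclareMathOperator{\cone}{cone}

\title{A Short Proof of the Thin Ray Characterization of Unbounded Integer Cubic Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Del Pia proved that if a polynomial of degree at most three is unbounded below on the integer points of a rational polyhedron, then it remains so on the feasible integer points in every neighborhood of one fixed ray.
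We give a short proof of this theorem, in every dimension and for arbitrary real coefficients.
After a substitution that replaces the polyhedron by an orthant, we expand a minimizing sequence in finitely many directions with separated rates of growth.
Unless the desired ray exists, a brief induction shows that the objective is affine along every nonnegative combination of these directions, and this bounds it from below on the sequence.
The only outside results used are the Minkowski--Weyl theorem and Dirichlet's approximation theorem.
\end{abstract}

\noindent\emph{Key words:} integer cubic optimization; unboundedness; thin rays; limit directions

\medskip
\noindent\emph{Mathematics Subject Classification:} Primary: 90C10; secondary: 90C26

\section{Introduction}
\label{sec intro}

When a minimization problem is unbounded, one would like a simple geometric object that accounts for it.
For a cubic objective on the integer points of a rational polyhedron, Del Pia~\cite{DP} showed that one ray is enough, provided that the integer points close to the ray are counted together with those on it.
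The purpose of this paper is to give a short proof of his result.

Let us fix some terminology.
A \emph{rational polyhedron} is the solution set in $\R^n$ of finitely many weak linear inequalities with rational coefficients.
For $y,d\in\R^n$ with $d\neq\z$, we write $\ray(y,d):=\{y+\lambda d:\lambda\ge0\}$, and we call this set a \emph{ray of} $\P$ if it is contained in $\P$.
The closed Euclidean ball of radius $\epsilon$ about the origin is $\B_\epsilon$.

For objectives with rational coefficients, the integer points on a single ray witness unboundedness in degree one~\cite{Mey}, in degree two (theorem~4 in~\cite{DDM}), and in degree three when $n\le2$ (theorem~1.3 in~\cite{DHWZ}).
With continuous variables, a ray suffices up to degree three in every dimension (theorem~5.2 in~\cite{BDH}, whose proof follows Klatte~\cite{Kla}).
The general integer cubic case is theorem~2 in~\cite{DP}, which we restate.

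\begin{theorem}[Del Pia]
\label{th main}
Consider a rational polyhedron $\P\subseteq\R^n$ and a polynomial $f\colon\R^n\to\R$ of degree at most three with real coefficients.
The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item The polynomial $f$ is unbounded below on $\P\cap\Z^n$.
\item Some ray $\ray(y,d)$ of $\P$ has the property that $f$ is unbounded below on $\P\cap\Z^n\cap(\ray(y,d)+\B_\epsilon)$ for all $\epsilon>0$.
\end{enumerate}
\end{theorem}

A ray taken with arbitrarily small neighborhoods, as in (ii), is called a \emph{thin ray}.
The theorem becomes false with $\epsilon=0$, and also in degree four; see propositions~2 and~1 in~\cite{DP}, respectively.
Our proof yields in addition that $y$ can be chosen integer, with $f(y+\lambda d)\to-\infty$ as $\lambda\to+\infty$.
The existence of such a ray is proposition~4 in~\cite{DP}.
Ari, Del Pia, and Hildebrand~\cite{ADH} use these results to test unboundedness in polynomial time in fixed dimension.

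As far as we know, the proof in~\cite{DP} is the only earlier proof of Theorem~\ref{th main}.
It finds a ray by an induction on $n$ with thirteen claims, the last of which extends a chain of projections in ten steps.
A separate case analysis, involving faces of the integer hull, then produces a thin ray.

We keep several ideas of that proof.
Call a direction \emph{flat} if the objective is affine on every line parallel to it.
As in~\cite{DP}, we assume that no suitable ray exists, and we successively remove limit directions from a minimizing sequence.
Two observations made under this assumption also come from there: limit directions are flat (claim~9 and step~2 of claim~13 in~\cite{DP}), and moving backward from a feasible integer point along a flat recession direction does not increase the objective (claims~8 and~11 in~\cite{DP}).

The main difficulty is to show that \emph{combinations} of the successive directions are flat, since a sum of flat directions need not be flat.
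In~\cite{DP}, this is done by estimating the mixed terms of the objective at each rate of growth.
Our main contribution is an argument that needs no such estimates.
Rather than removing the faster directions entirely, we remove only enough of them to bring their coefficients down to prescribed multiples of the next coefficient.
The prescribed combination is then itself the limit direction of a sequence on which the objective tends to $-\infty$, so it is flat by the first observation.

We make two further simplifications.
First, we replace $\P$ by an orthant through a substitution that need not be injective.
This removes the induction on $n$ and every use of the integer hull.
Second, we produce a ray such that the objective has no larger degree on any parallel line, and for such a ray the thin ray property takes one limit.
Table~\ref{tab compare} matches the parts of the two proofs.

\begin{table}[htbp]
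\centering
\caption{The two proofs of Theorem~\ref{th main}. Steps are those of claim~13 in~\cite{DP}.}
\label{tab compare}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Task & In~\cite{DP} & Here\\
\midrule
Normalize the feasible set & induction on $n$, claims 1--6 & one substitution\\
Extract the directions & chains, claim 12, steps 7--10 & Lemma~\ref{lem scales}\\
Limit directions are flat & claims 7--9, steps 1--2 & Claim~\ref{claim limit}\\
Their combinations are flat & claim 10, steps 4--6 & Claim~\ref{claim cone}\\
Pass to a thin ray & lemma 2, proposition 5 & Proposition~\ref{prop thin}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec notation} collects the notation and the two classical results that we use.
Section~\ref{sec thin} derives Theorem~\ref{th main} from two propositions about the orthant and proves the easier one.
Section~\ref{sec core} proves the other.

\section{Notation}
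\label{sec notation}

We write $\R_+$ and $\Z_+$ for the nonnegative reals and integers, and $\N$ for the \emph{positive} integers.
The all-ones vector is $\one$, inequalities between vectors are componentwise, and $\norm{\cdot}$ is the Euclidean norm.
The set of nonnegative combinations of $d_1,\dots,d_m$ is $\cone\{d_1,\dots,d_m\}$; for $m=0$ it is $\{\z\}$.

Let $g\colon\R^r\to\R$ be a polynomial of degree at most three, and let $d\in\R^r$.
We denote by $D_d:=\sum_{i=1}^r d_i\,\partial/\partial x_i$ the derivative in the direction $d$.
For all $x\in\R^r$ and $\lambda\in\R$, Taylor's formula reads
\begin{equation}
\label{eq taylor}
g(x+\lambda d)=g(x)+\lambda\,D_dg(x)+\frac{\lambda^2}{2}\,D_d^2g(x)+\frac{\lambda^3}{6}\,D_d^3g(x).
\end{equation}
Each $D_d^kg(x)$ is a polynomial in $(x,d)$, homogeneous of degree $k$ in $d$.
As functions of $x$, $D_d^2g$ is affine, $D_d^3g$ is constant, and $D_d^4g\equiv0$, where $\equiv$ means equality on all of $\R^r$.
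The vector $d$ is \emph{flat} if $D_d^2g\equiv0$.
The zero vector is flat, and so is every multiple of a flat vector.

We use the following two results.
\begin{itemize}
\item \emph{Minkowski--Weyl} (see corollary~7.1b and section~16.2 in~\cite{Sch}).
Every rational polyhedron in $\R^n$ equals $\mathcal Q+\cone\{u_1,\dots,u_s\}$ for some polytope $\mathcal Q$ and some $u_1,\dots,u_s\in\Z^n$.
\item \emph{Dirichlet} (see theorem~201 in~\cite{HW}).
For every $d\in\R^r$ and $\delta>0$, there are $q\in\N$ and $p\in\Z^r$ with $\norm{p-qd}<\delta$.
\end{itemize}

\section{From the orthant to thin rays}
\label{sec thin}

Theorem~\ref{th main} follows from the next two propositions.
In both, $g\colon\R^r\to\R$ is a polynomial of degree at most three with real coefficients.

\begin{proposition}
\label{prop core}
If $g$ is unbounded below on $\N^r$, then there are $y\in\Z^r_+$, $d\in\R^r_+$, and $k\in\{1,2,3\}$ such that
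\begin{equation}
\label{eq cert}
D_d^{k+1}g\equiv0\qquad\text{and}\qquad D_d^kg(y)<0.
\end{equation}
\end{proposition}

Condition~\eqref{eq cert} forces $d\ne\z$, and by~\eqref{eq taylor} it gives $g(y+\lambda d)\to-\infty$ as $\lambda\to+\infty$.

\begin{proposition}
\label{prop thin}
If $y\in\Z^r_+$, $d\in\R^r_+$, and $k\in\{1,2,3\}$ satisfy~\eqref{eq cert}, then there are points $x^j\in\Z^r_+$, $j\in\N$, such that $g(x^j)\to-\infty$ and the distance from $x^j$ to $\ray(y,d)$ tends to zero.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop thin}]
Apply Dirichlet's theorem with $\delta=1/j^2$ and multiply the resulting $q$ and $p$ by $j$.
This gives an integer $q_j\ge j$ and a vector $p^j\in\Z^r$ such that $z^j:=p^j-q_jd$ has norm less than $1/j$.
As $d\ge\z$, the entries of $p^j$ are integers greater than $-1$.
Therefore
\[
x^j:=y+p^j=y+z^j+q_jd
\]
lies in $\Z^r_+$, within distance $1/j$ of $\ray(y,d)$.
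Expand $g$ at $y+z^j$ by~\eqref{eq taylor}.
The terms of order greater than $k$ vanish by~\eqref{eq cert}, so
\[
\frac{g(x^j)}{q_j^k}=\sum_{i=0}^k\frac{D_d^ig(y+z^j)}{i!\,q_j^{k-i}}\ \longrightarrow\ \frac{D_d^kg(y)}{k!}<0.
\]
Hence $g(x^j)\to-\infty$.
\end{proof}

To pass from $\P$ to an orthant we use the classical rounding argument behind Meyer's theorem~\cite{Mey}; see the proof of theorem~16.1 in~\cite{Sch}.

\begin{proof}[Proof of Theorem~\ref{th main}]
Clearly (ii) implies (i).
Assume (i), and write $\P=\mathcal Q+\cone\{u_1,\dots,u_s\}$ with $\mathcal Q$ a polytope and $u_1,\dots,u_s\in\Z^n$.
Let $x\in\P\cap\Z^n$, say $x=v+\sum_i\mu_iu_i$ with $v\in\mathcal Q$ and all $\mu_i\ge0$.
Then
\[
\bar x:=x-\sum_i\floor{\mu_i}u_i=v+\sum_i(\mu_i-\floor{\mu_i})u_i
\]
is an integer point of $\P$, and it lies in a bounded set that does not depend on $x$.
Let $U\in\Z^{n\times r}$ have as its columns those $u_i$ for which $\floor{\mu_i}\ge1$.
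Then $x\in\bar x+U\N^r$, where this set is $\{\bar x\}$ if $r=0$.

Only finitely many pairs $(\bar x,U)$ arise in this way.
So $f$ is unbounded below on one of the sets $\bar x+U\N^r$, necessarily with $r\ge1$.
For this pair, define $\pi(x):=\bar x+Ux$ for $x\in\R^r$, and let $g:=f\circ\pi$.
The map $\pi$ sends $\R^r_+$ into $\P$ and $\Z^r_+$ into $\P\cap\Z^n$.
The polynomial $g$ has degree at most three and is unbounded below on $\N^r$.

Take $y,d,k$ from Proposition~\ref{prop core}, and then $x^j$ from Proposition~\ref{prop thin}.
We have $f(\pi(y)+\lambda Ud)=g(y+\lambda d)\to-\infty$ as $\lambda\to+\infty$, so $Ud\neq\z$.
Thus $\pi(\ray(y,d))=\ray(\pi(y),Ud)$ is a ray of $\P$, and it starts at an integer point.
The points $\pi(x^j)$ lie in $\P\cap\Z^n$ and satisfy $f(\pi(x^j))\to-\infty$.
Since $\pi$ is Lipschitz, their distance to this ray tends to zero.
This proves (ii).
\end{proof}

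\section{Proof of Proposition~\ref{prop core}}
\label{sec core}

We first expand a minimizing sequence in fixed directions with separated coefficients (Lemma~\ref{lem scales}).
Assuming that the proposition fails, we show that a limit direction of nonnegative real points on which $g$ tends to $-\infty$ is flat (Claim~\ref{claim limit}).
We then apply this to every nonnegative combination of the directions in the expansion (Claim~\ref{claim cone}), and a contradiction follows at once.

Expansions of sequences by rates of growth are well known; see the asymptotically filtered sequences in~\cite{Gry}, and also~\cite{DST}.
We need the directions to be nonnegative, which we obtain with the projection used in steps~8 and~10 of claim~13 in~\cite{DP}.

\begin{lemma}
\label{lem scales}
Every sequence in $\R^r_+$ has a subsequence $\{x^j\}_{j\in\N}$ of the form
\begin{equation}
\label{eq scales}
x^j=\sum_{a=1}^m\lambda_{a,j}\,d_a,
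\end{equation}
where $m\ge0$, the vectors $d_1,\dots,d_m\in\R^r_+$ have norm one, all $\lambda_{a,j}$ are positive, and $\lambda_{b,j}/\lambda_{a,j}\to0$ as $j\to\infty$ whenever $a<b$.
\end{lemma}

\begin{proof}
We use induction on the largest number of nonzero entries in a term of the sequence.
Pass to a subsequence whose terms $x^j$ all have the same support $S$.
If $S=\emptyset$, take $m=0$.
Otherwise, pass to a further subsequence on which $x^j/\norm{x^j}$ converges.
Its limit $d_1\in\R^r_+$ is a unit vector with support contained in $S$.
Set
\[
\lambda_{1,j}:=\min\bigl\{x^j_i/(d_1)_i:(d_1)_i>0\bigr\}>0,
\qquad
w^j:=x^j-\lambda_{1,j}d_1.
\]
Then $\lambda_{1,j}/\norm{x^j}\to1$, and therefore $w^j/\lambda_{1,j}\to\z$.
Moreover $w^j\ge\z$, and the support of $w^j$ is a proper subset of $S$.
By induction, a subsequence has an expansion $w^j=\sum_{a=2}^m\lambda_{a,j}d_a$ of the required kind.
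For $a\ge2$ we have $\z\le\lambda_{a,j}d_a\le w^j$, so $\lambda_{a,j}/\lambda_{1,j}\le\norm{w^j}/\lambda_{1,j}\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop core}]
Suppose that no $y,d,k$ as in the statement exist.
Taking $k=3,2,1$ in turn, we find that for all $y\in\Z^r_+$ and $d\in\R^r_+$:
\begin{enumerate}[label=(\alph*),ref=(\alph*),noitemsep]
\item\label{H3} $D_d^3g\ge0$;
\item\label{H2} if $D_d^3g=0$, then $D_d^2g(y)\ge0$;
\item\label{H1} if $d$ is flat, then $D_dg(y)\ge0$, and so $g(y-d)=g(y)-D_dg(y)\le g(y)$.
\end{enumerate}
The equality in~\ref{H1} is~\eqref{eq taylor} with $\lambda=-1$, and the point $y-d$ need not be integer.

\begin{claim}
\label{claim limit}
Let $e^j\in\R^r_+$ and $\lambda_j>0$ satisfy $e^j\to d$ and $g(\one+\lambda_je^j)\to-\infty$.
Then $d$ is flat.
\end{claim}

\begin{cpf}
We have $d\in\R^r_+$, and $\lambda_j\to\infty$ because $g$ is bounded on bounded sets.
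By~\eqref{eq taylor}, for large $j$,
\[
0>g(\one+\lambda_je^j)=\frac{\lambda_j^3}{6}\,D_{e^j}^3g+\frac{\lambda_j^2}{2}\,D_{e^j}^2g(\one)+O(\lambda_j).
\]
Dividing by $\lambda_j^3$ and taking the limit gives $D_d^3g\le0$, so $D_d^3g=0$ by~\ref{H3}.
The first term on the right is nonnegative, again by~\ref{H3}.
Dropping it and dividing by $\lambda_j^2$ gives $D_d^2g(\one)\le0$ in the limit.

By~\ref{H2}, the affine function $D_d^2g$ is nonnegative on $\Z^r_+$.
Hence all its coefficients, including the constant term, are nonnegative.
Their sum is $D_d^2g(\one)\le0$, so they all vanish.
\end{cpf}

Since $g$ is unbounded below on $\N^r$, there are $x^j\in\Z^r_+$ with $g(\one+x^j)\to-\infty$.
By Lemma~\ref{lem scales}, we may assume that they have the form~\eqref{eq scales}.

\begin{claim}
\label{claim cone}
For $b=0,1,\dots,m$, every vector in $\cone\{d_1,\dots,d_b\}$ is flat.
\end{claim}

\begin{cpf}
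The case $b=0$ is trivial.
Let $b\ge1$, and assume the claim for $b-1$.
Up to scaling, the vectors that remain to be considered are $d=d_b+\sum_{a<b}t_ad_a$ with all $t_a\ge0$.
Fix such a $d$, and rewrite~\eqref{eq scales} as $x^j=v^j+\lambda_{b,j}e^j$, where
\[
v^j:=\sum_{a<b}\bigl(\lambda_{a,j}-t_a\lambda_{b,j}\bigr)d_a,
\qquad
e^j:=d+\sum_{a>b}\frac{\lambda_{a,j}}{\lambda_{b,j}}\,d_a.
\]
We have $e^j\in\R^r_+$.
The limits in Lemma~\ref{lem scales} show that $e^j\to d$, and that $v^j\in\cone\{d_1,\dots,d_{b-1}\}$ for large $j$.
For these $j$, the vector $v^j$ is nonnegative and flat, so~\ref{H1} at the integer point $\one+x^j$ gives
\[
g(\one+\lambda_{b,j}e^j)=g(\one+x^j-v^j)\le g(\one+x^j)\longrightarrow-\infty.
\]
By Claim~\ref{claim limit}, $d$ is flat.
\end{cpf}

By Claim~\ref{claim cone} with $b=m$, each $x^j$ is itself flat.
Now~\ref{H1}, with $y=\one+x^j$ and $d=x^j$, gives $g(\one)\le g(\one+x^j)$ for every $j$.
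This contradicts $g(\one+x^j)\to-\infty$.
\end{proof}

\end{document}
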